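# The Limit of Reweighted Least Squares with Smoothed ℓ₀ Penalty Is PSPACE-Hard to Predict

Claude

*Autonomous unpublished manuscript*

## Abstract

The reweighted least squares iteration for the elastic net with smoothed ℓ₀ penalty is known to converge to a critical point. We ask which one it reaches. Fix any positive rational parameters for which the penalty is nonconvex. We prove that it is PSPACE-hard to decide whether the iteration, started at zero, selects the support of a given 2-sparse vector from noiseless measurements. This holds even for matrices with condition number arbitrarily close to one. For all other positive rational parameters, the limit can be approximated in polynomial time. The hardness of approximating the limit extends to a class of analytic penalties that includes smoothed ℓ_q and logarithmic penalties, and to gradient descent. The reason is that these methods can simulate any stably bounded quadratic map for exponentially many steps. The results are worst-case statements. Smoothing is held constant during a run, and the data are specified to polynomially many bits.

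## Keywords

Sparse Recovery, Elastic Net, Smoothed ℓ₀ Penalty, Reweighted Least Squares, PSPACE-Hardness

## 1. Introduction

Compressed sensing seeks a sparse vector $x^\natural\in\mathbb R^N$ from measurements $y=Ax^\natural$ [1]. The direct formulation

$$\min_x\|x\|_0\quad\text{subject to}\quad Ax=y \tag{1}$$

is NP-hard [2]. Convex substitutes, such as ℓ₁ regularization and the elastic net [3], can be solved in polynomial time. In particular, one can check efficiently whether they succeed on a given signal.

Li and Ye [4] studied a substitute that is closer to (1),

$$\min_x\ \frac12\|Ax-y\|^2+\lambda_1\sum_{i=1}^N\frac{x_i^2}{x_i^2+\delta}+\lambda_2\|x\|^2, \tag{2}$$

together with the iteration

$$\left(A^{\mathrm T}A+\operatorname{Diag}\left[2\lambda_2+\frac{2\lambda_1\delta}{((x_i^k)^2+\delta)^2}\right]\right)x^{k+1}=A^{\mathrm T}y. \tag{3}$$

They showed that (2) has finitely many critical points and that (3) converges to one of them. Convergence to a critical point is also known for smoothed ℓ_q penalties [5], for related ℓ₂-ℓ₀ methods [6], and for general descent methods [7]. Under a null space property, reweighting with decreasing smoothing recovers sparse vectors globally in the ℓ₁ case and locally in the ℓ_q case [8] [9].

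These results leave open an exact description of the instances on which a nonconvex iteration succeeds. The NP-hardness of global minimization with concave penalties [10] does not settle this, since the iteration need not find a global minimizer.

We prove that no efficiently checkable description exists unless P = PSPACE. All runs below start at zero, and the parameters of (2) are positive and rational.

- If $\lambda_1>4\lambda_2\delta$, then (3) can follow $T$ steps of any quadratic map whose approximate orbits stay in a fixed box. The instance has size polynomial in $\log T$ and in the description of the map and the accuracy (Theorem 1).
- It is then PSPACE-hard to approximate the limit within a fixed positive error (Theorem 2). Theorems 1 and 2 hold for every penalty satisfying Assumption (A) below, and also for gradient descent.
- Predicting the limit of (3) takes polynomial time if $\lambda_1\le4\lambda_2\delta$. Otherwise, even predicting noiseless support recovery of a 2-sparse vector is PSPACE-hard (Theorem 3). The hard signals have one entry exponentially larger than the other.

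PSPACE-hardness of prediction is known for the simplex method [11], the $k$-means method [12] and online gradient descent [13]. Those algorithms branch, or receive changing loss functions. Iteration (3) repeats a single rational map that decreases a single analytic function.

The closest earlier result is due to Šíma and Orponen [14]. They showed that continuous-time symmetric Hopfield networks with saturated-linear activation and exponentially large weights simulate space-bounded computation. Our setting has no saturation, the penalty has the same weight on every coordinate, and the matrix is almost a multiple of an isometry. We borrow from [14] the idea of a clock with a hierarchy of energy scales. Alternating between two registers is Branicky's idea [15], and error correction in polynomial differential equations appears in [16]. Realizing prescribed dynamics near a degenerate equilibrium is an established technique for parabolic equations [17]. Our main new ingredient is Lemma 1, which uses one nonconvex point of the penalty to reproduce the gradient flow of every quartic polynomial.

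Section 2 describes the penalties and algorithms. Section 3 proves the simulation and hardness theorems, Section 4 applies them to (2), and Section 5 concludes.

## 2. Problem Reformulation

Put $Q=A^{\mathrm T}A$ and $b=A^{\mathrm T}y$. Up to a constant, the objective is

$$F(x)=\frac12x^{\mathrm T}Qx-b^{\mathrm T}x+\sum_i\psi(x_i). \tag{4}$$

**Assumption (A).** The penalty $\psi$ is even and real analytic. The weight $w(t)=\psi'(t)/t$ is positive and nonincreasing on $[0,\infty)$. The function $\psi''$ attains a negative minimum $-a_*$. At each rational point, the first four derivatives of $\psi$ can be computed to $j$ digits in time polynomial in $j$.

For (2) we have $a_*=\lambda_1/(2\delta)-2\lambda_2$, and the minimum is attained at $\pm\sqrt\delta$. So (A) holds for rational parameters with $\lambda_1>4\lambda_2\delta$, including $\lambda_2=0$. With rational parameters it also holds for $(t^2+\delta)^{q/2}$ when $0<q<1$, for $\log(1+t^2/\delta)$, and for $1-e^{-t^2/\delta}$.

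Write $W(x)=\operatorname{Diag}[w(x_i)]$. We treat two methods together.

> **Algorithm 1.** Set $x^0=0$ and repeat
> $$x^{k+1}=x^k-B(x^k)^{-1}\nabla F(x^k). \tag{5}$$
> *Reweighting:* $B(x)=Q+W(x)$. For problem (2), this is (3).
>
> *Gradient descent:* $B(x)=LI$, with a fixed $L>a_*+w(0)$.

Note that $\psi''=w+tw'\le w(0)$. Our hard instances have $Q\succ0$, and for gradient descent also $Q+w(0)I\prec LI$. Each step then minimizes a strongly convex quadratic majorant of the coercive analytic function $F$. Hence the iterates converge, by the Łojasiewicz argument of [7].

**The base point.** Let $t_*>0$ be the first positive minimizer of $\psi''$. For a rational $t_0\in(0,t_*)$, put

$$a=-\psi''(t_0),\qquad\psi_3=\psi'''(t_0),\qquad\psi_4=\psi''''(t_0),\qquad H=\psi_3^2/\psi_4 .$$

We fix $t_0$ so that

$$a>0,\qquad\psi''>-a\ \text{ on }[0,t_0),\qquad\psi_3<0<\psi_4,\qquad a+2H>a_*. \tag{6}$$

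Every $t_0$ close enough to $t_*$ works. Indeed, the Taylor series of $\psi''+a_*$ at $t_*$ begins with $c(t-t_*)^{2j}$ for some $c>0$. This gives the first three conditions, and also

$$H=(1+o(1))\frac{2j}{2j-1}(a_*-a)\qquad(t_0\uparrow t_*).$$

In particular, the interval $[a,a+6H]$ shrinks to $a_*$. For gradient descent we also arrange that $a+6H+w(0)<L$.

Define

$$\beta=at_0+\psi'(t_0),\qquad g(t)=at+\psi'(t)-\beta .$$

Then

$$g(t_0+r)=\tfrac12\psi_3r^2+\tfrac16\psi_4r^3+O(r^4). \tag{7}$$

The function $g$ is negative on $[0,t_0)$ and just to the right of $t_0$, and it tends to $+\infty$. Let $t_1$ be its first zero after $t_0$. Thus $g\le0$ on $[0,t_1]$.

**The scalar iteration.** For $0\le h\le6H$, set

$$\varphi_h(t)=t-\frac{g(t)+h(t-t_0)}{d_h(t)},$$

where $d_h=a+h+w$ for reweighting and $d_h=L$ for gradient descent. This map is nondecreasing on $[0,\infty)$. In the first case it equals $(\beta+ht_0)/(a+h+w(t))$, and in the second its derivative is positive.

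Fix a constant $\Theta\ge0$. Only $\Theta=0$ is needed before Section 4. For $h\ge2H$, the function $g(t)+h(t-t_0)$ has positive derivative by (6). By compactness there is $\rho<1$ such that

$$0\le\frac{\varphi_h(t)-t_0}{t-t_0}\le\rho\qquad\big(2H\le h\le6H,\ \ 0\le t\le(1+\Theta)t_0\big). \tag{8}$$

At $t=t_0$, the quotient means $1-h/d_h(t_0)$.

**Tracking.** An *$\eta_0$-run* for $(Q,b)$ is a sequence that starts within $\eta_0$ of $\Theta(Q+w(0)I)^{-1}b$ and satisfies

$$x^{k+1}=x^k-B(x^k)^{-1}\big(\nabla F(x^k)-e^k\big),\qquad\|e^k\|\le\eta_0 .$$

Let $f$ be a polynomial vector field on $\mathbb R^n$ and let $u^\circ\in[-2,2]^n$, both rational. We say that $(Q,b)$ *tracks $(f,u^\circ)$ with accuracy $\eta$* if $aI\preceq Q\preceq(a+6H)I$ and the following holds. There are a rational affine map $U$, an integer $k_1$, and numbers $\eta_0>0$ and $0<\Delta\le\eta$, such that for every $\eta_0$-run:

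1. $\|U(x^k)-u^\circ\|\le\eta$ for $k\le k_1$.
2. Let $u(t)$ be the piecewise linear path with $u(j\Delta)=U(x^{k_1+j})$. Until $u$ first leaves $[-3,3]^n$, we have $\|\dot u-f(u)\|\le\eta$ almost everywhere and $\|x^{k_1+j}-t_0\mathbf 1\|\le\eta$.

The construction is *efficient* if the dimension, $k_1$, $\log(1/\eta_0)$ and $\log(1/\Delta)$ are polynomially bounded, and if $U$ and any requested number of digits of $Q,b$ can be computed in polynomial time. The input length includes $\log(1/\eta)$.

Our proofs choose a fixed number of small parameters in succession. A constant in $O(\cdot)$ is independent of the parameter being chosen. It is at most $2^{\mathrm{poly}}$, where poly is a polynomial in the bit length of the input and of the earlier parameters. So every parameter can be chosen with polynomially many bits.

## 3. Universality of the Algorithm

We arrange the coordinates in pairs that move in opposite directions around $t_0$. This cancels the cubic term of the penalty. The stiffness of the midpoint of each pair then sets the sign and size of its quartic term.

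**Lemma 1.** *Let $P$ be a rational polynomial of degree at most four. For every rational $u^\circ\in[-2,2]^n$ and every $\eta\in(0,1)$, one can efficiently construct data that track $(-\nabla P,u^\circ)$ with accuracy $\eta$.*

*Proof.* Translate so that $u^\circ=0$. The box then lies in $[-5,5]^n$.

*Step 1: the data.* Apply the identity

$$384\,z_1z_2z_3z_4=\sum_{\iota\in\{\pm1\}^4}\iota_1\iota_2\iota_3\iota_4\,(\iota_1z_1+\dots+\iota_4z_4)^4$$

to each monomial of $P$, allowing factors equal to $1$. This gives a rational representation

$$P(u)=\Gamma\sum_{j=n+1}^J\gamma_j(\ell_j^{\mathrm T}u+o_j)^4,\qquad\Gamma\ge1,\quad|\gamma_j|\le\psi_4/48 .$$

For $j\le n$, put $\gamma_j=o_j=0$. Define $h_j\in[2H,6H]$ by

$$\frac{\psi_4}{24}-\frac{\psi_3^2}{8h_j}=\gamma_j. \tag{9}$$

Let $\nu$ be a small rational number and put $\varepsilon=\nu^5$. Let $M$ be the $J\times n$ matrix whose first $n$ rows form the identity and whose other rows are $\nu\ell_j^{\mathrm T}$. Write $M^+=(M^{\mathrm T}M)^{-1}M^{\mathrm T}$ and $\Pi=MM^+$.

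We use $2J$ coordinates $x_j^\pm=t_0+r_j\pm p_j$. Define

$$u=U(x)=\varepsilon^{-1}M^+(p-\varepsilon\nu o),\qquad\sigma=(I-\Pi)(p-\varepsilon\nu o),$$

so that $p=\varepsilon(Mu+\nu o)+\sigma$. Let $Q$ act on the midpoints of the pairs as $\operatorname{Diag}[a+h_j]$, and on their half-differences as $aI+2H(I-\Pi)$. Then $Q$ is symmetric with spectrum in $[a,a+6H]$. Put

$$b_j^\pm=\beta+h_jt_0\pm2H\varepsilon\nu\,\big((I-\Pi)o\big)_j .$$

With these choices,

$$\partial F/\partial x_j^\pm=g(x_j^\pm)+h_jr_j\pm2H\sigma_j. \tag{10}$$

*Step 2: motion near $x^*=t_0\mathbf 1$.* Put $\hat r_j=r_j+\psi_3p_j^2/(2h_j)$ and $\zeta=(\hat r,\sigma)$. Suppose that $u$ is in the box and $\|\zeta\|\le\varepsilon$. Then $x-x^*=O(\varepsilon)$ and $r_j^2=O(\varepsilon\|\zeta\|+\varepsilon^4)$.

By (7), the half-sum of the two expressions in (10) is

$$h_j\hat r_j+O(\varepsilon\|\zeta\|+\varepsilon^3).$$

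By (7) and (9), their half-difference is

$$2H\sigma_j+\psi_3r_jp_j+\tfrac16\psi_4(p_j^3+3r_j^2p_j)+O(\varepsilon^4)
=2H\sigma_j+4\gamma_jp_j^3+O(\varepsilon\|\zeta\|+\varepsilon^4). \tag{11}$$

In particular, $\nabla F=O(\|\zeta\|+\varepsilon^3)$.

Take $\eta_0=\varepsilon^4$. Replacing $B(x)$ by $B(x^*)$ and dropping $e^k$ changes a step by $O(\varepsilon\|\zeta\|+\varepsilon^4)$. The matrix $B(x^*)$ acts as $d_{h_j}(t_0)$ on $r_j$. On half-differences, it acts as $d_{2H}(t_0)$ on $\ker\Pi$ and as $d_0(t_0)$ on the range of $\Pi$. Also, $p_j^2$ changes by $O(\varepsilon\|\zeta\|+\varepsilon^4)$ in one step. Hence (8) gives

$$\|\zeta^{k+1}\|\le\rho\|\zeta^k\|+O(\varepsilon\|\zeta^k\|+\varepsilon^3)\le\frac{1+\rho}2\|\zeta^k\|+O(\varepsilon^3). \tag{12}$$

While $u$ stays in the box, the bound $\|\zeta\|\le\varepsilon$ therefore persists. After a constant multiple of $\log(1/\nu)$ steps, it improves to $\zeta=O(\varepsilon^3)$.

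From then on, (11) and $M^+\sigma=0$ give

$$u^{k+1}-u^k=-\frac1{\varepsilon d_0(t_0)}M^+\big[4\gamma_jp_j^3\big]_j+O(\varepsilon^3).$$

Here $M^{\mathrm T}M=I+O(\nu^2)$ and

$$M^{\mathrm T}\big[4\gamma_jp_j^3\big]_j=\varepsilon^3\nu^4\,\Gamma^{-1}\nabla P(u^k)+O(\varepsilon^5).$$

Set $\Delta=\varepsilon^2\nu^4/(\Gamma d_0(t_0))$. Since $\varepsilon^3=O(\Delta\nu)$, we obtain

$$u^{k+1}=u^k-\Delta\big(\nabla P(u^k)+O(\nu)\big). \tag{13}$$

*Step 3: arrival near $x^*$.* Let $\mathcal T$ be the exact step (5) with $o$ replaced by zero. It preserves the subspace $p=0$, where it acts on pair $j$ as $\varphi_{h_j}$.

The run starts within $O(\varepsilon\nu)$ of a point of this subspace, with entries $\Theta(\beta+h_jt_0)/(a+h_j+w(0))\in[0,\Theta t_0]$. Let $\bar x^k$ be the $\mathcal T$-orbit of that point. By (8), $\|\bar x^k-x^*\|\le C\sqrt J\rho^k$. Here and in the rest of this step, $C$ does not depend on the input.

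The derivative $D\mathcal T(x^*)=I-B(x^*)^{-1}(Q-aI)$ is symmetric, with eigenvalues in $[0,1]$. The second derivative of $\mathcal T$ has norm at most $C\sqrt J$ on any fixed cube. For reweighting, this follows from the form $(Q+W(x))^{-1}b$ of the step, with $Q\succeq aI$ and $\|b\|\le C\sqrt J$. For gradient descent it is immediate.

Thus, as long as $E_k=\|x^k-\bar x^k\|$ is at most $\varepsilon$,

$$E_{k+1}\le\big(1+CJ(\rho^k+\varepsilon)\big)E_k+O(\varepsilon\nu).$$

Let $k_1$ be an even integer of size $C'\log(1/\nu)$, with $C'$ a large constant. The product of the factors above over $k\le k_1$ is at most exponential in $J$. Hence $E_k=O(k_1\varepsilon\nu)=O(\varepsilon\sqrt\nu)$ for all $k\le k_1$.

It follows that $u^k=O(\sqrt\nu)$ for $k\le k_1$, and that $\|\zeta^{k_1/2}\|\le\varepsilon$. By (12), $\zeta^{k_1}=O(\varepsilon^3)$. So (13) and $x^k-x^*=O(\varepsilon)$ hold from step $k_1$ until $u$ leaves the box. Linear interpolation adds an error $O(\Delta)$ to the differential equation. Taking $\nu$ small completes the proof. □

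Call a vector field a *cascade* if its variables split into blocks $u_1,\dots,u_R$ such that

$$f_i=-\nabla_{u_i}P_i(u_1,\dots,u_i),$$

where each $P_i$ is a rational polynomial of degree at most four. A block influences later blocks but is not influenced by them.

**Lemma 2.** *Lemma 1 holds with any cascade in place of $-\nabla P$.*

*Proof.* For a small rational $\theta$, put $\tilde u_i=\theta^iu_i$ and $P(\tilde u)=\sum_i\theta^{2i}P_i(u)$. For $u$ in the box,

$$-\nabla_{\tilde u_i}P=\theta^i\big(f_i(u)+O(\theta^2)\big).$$

Apply Lemma 1 to $P$ with accuracy $\theta^{R+2}$. In the variables $u$, all errors are $O(\theta^2)$. The number $\theta^{R+2}$ still has polynomially many bits. □

An *$\eta$-orbit* of a map $G$ from $v$ is a sequence with $\|v^0-v\|_\infty\le\eta$ and $\|v^{j+1}-G(v^j)\|_\infty\le\eta$. We call $(G,v,T,\eta)$ *bounded* if:

- $G:\mathbb R^n\to\mathbb R^n$ is a polynomial map of degree at most two with rational coefficients;
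- $v$ and $\eta\in(0,1)$ are rational, and $T$ is a positive even integer written in binary;
- every $\eta$-orbit from $v$ with at most $T$ steps lies in $[-2,2]^n$.

**Lemma 3.** *From a bounded $(G,v,T,\eta)$ one can compute, in polynomial time, a cascade $f$, a point $u^\circ$ and a number $\eta'>0$ with the following properties. The variables include $X,Y\in\mathbb R^n$ and scalars $s,z$, with $z^\circ=-1$. Suppose that a Lipschitz path starts within $\eta'$ of $u^\circ$ and satisfies $\|\dot u-f(u)\|\le\eta'$ almost everywhere while its coordinates lie in $[-3,3]$. Then:*

1. *The path never leaves this box, and $\dot s\ge1/4$ almost everywhere on $[0,1]$.*
2. *There are $T+1$ fixed times in $[0,\ln2]$, more than $2\eta'$ apart, such that the values of $X+Y$ at any times within $\eta'$ of them form an $\eta$-orbit $v^0,\dots,v^T$ from $v$.*
3. *If $|v_1^T|\le0.1$, then $z\le-1/2$ at all times. If $v_1^T\ge0.9$, then $z\ge1/2$ for all $t\ge0.8$.*

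*Proof.* We choose parameters in the order $\mu,\omega,\Lambda,\eta'$. All estimates are made up to the first exit from the box, and they will show that no exit occurs.

*Step 1: one application of $G$.* Take a large integer $\alpha$ and a small rational $\mu$ with $|\mu e^\alpha-1|\le\mu$. Put

$$V_1=-\mu\,Y^{\mathrm T}G(X),\qquad V_2=\frac\alpha2\big(3\|X\|^2-\|Y\|^2\big).$$

Define $V_3,V_4$ by exchanging $X$ and $Y$.

Suppose that $X=v'$ and $\|Y\|\le\mu^2$, where $v'$ and $G(v')$ lie in $[-2,2]^n$. Following $-\nabla V_1$ for unit time gives

$$X=v'+O(\mu^2),\qquad Y=\mu G(v')+O(\mu^2).$$

Following $-\nabla V_2$ for another unit of time multiplies $X$ by $e^{-3\alpha}$ and $Y$ by $e^\alpha$. The result is

$$X=O(\mu^3),\qquad Y=G(v')+O(\mu). \tag{14}$$

For small $\mu$, all coordinates stay in $[-2.5,2.5]$. The flows of $V_3,V_4$ act in the same way with the registers exchanged.

*Step 2: the clock.* The first equation of the cascade is $\dot s=1-s$, with $s^\circ=0$. Its exact solution is $\bar s=1-e^{-t}$, and $|s-\bar s|\le\eta'$ at all times. This gives the bound on $\dot s$.

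Let $K$ be the least integer with $2^K\ge4T$. Put $s_T=2T/2^K\le1/2$, and let $t_T\le\ln2$ be the time at which $\bar s=s_T$. For $l=1,\dots,4$, define the ideal controls

$$\bar c_l(t)=e^{-t}\,\mathbb 1\big[t<t_T,\ \lfloor2^K\bar s\rfloor\equiv l-1 \pmod 4\big],\qquad\bar c_5(t)=\mathbb 1[t\ge t_T].$$

We approximate them by an arithmetic circuit in $s$. The increasing map $S(x)=3x^2-2x^3$ preserves $[0,1]$ and satisfies $S(1-x)=1-S(x)$. For $0\le x\le1/4$,

$$S(\tfrac12+x)\ge\tfrac12+\tfrac{11}8x,\qquad S(x)\le\tfrac34x .$$

Apply $S$ to $(1+x)/2$ a suitable constant multiple of $\log(1/\omega)$ times. This defines a function $\mathrm{cmp}:[-1,1]\to[0,1]$ that is within $\omega/2$ of $\mathbb 1[x>0]$ whenever $|x|\ge\omega/2$. Put

$$D_j=\mathrm{cmp}\Big(s-\sum_{i<j}2^{-i}D_i-2^{-j}\Big)\quad(1\le j\le K),\qquad c_5=\mathrm{cmp}(s-s_T).$$

If $s\in[0,1]$ is at distance at least $\omega$ from $2^{-K}\mathbb Z$, induction shows that $D_j$ is within $\omega/2$ of the $j$th binary digit of $s$. Define $c_1,\dots,c_4$ by multiplying $(1-s)(1-c_5)$ by, respectively,

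$$(1-D_{K-1})(1-D_K),\qquad(1-D_{K-1})D_K,\qquad D_{K-1}(1-D_K),\qquad D_{K-1}D_K .$$

This circuit has polynomially many gates $q_i=\pi_i(s,q_1,\dots,q_{i-1})$. Each $\pi_i$ is affine, or is $S$, or is a product of two factors of the form $q$ or $1-q$. It maps the unit cube into $[0,1]$, and it is $12$-Lipschitz in the maximum norm on $[-1,2]^i$.

Make each gate a variable of the cascade, with

$$\dot q_i=\Lambda(\pi_i-q_i).$$

Its potential $\Lambda(q_i^2/2-q_i\pi_i)$ has degree at most four. Let $\bar q_i(t)$ be the exact gate value at $\bar s(t)$, so that $|\dot{\bar q}_i|\le12^i$. Choose a rational $q_i^\circ$ within $1/\Lambda$ of $\bar q_i(0)$, and take $\eta'\le1/\Lambda$. The errors $E_i=\sup_t|q_i-\bar q_i|$, with $E_0=\sup_t|s-\bar s|$, satisfy

$$E_i\le12\max_{j<i}E_j+(12^i+3)/\Lambda .$$

So some $\Lambda\le2^{\mathrm{poly}}$ makes them all at most $\omega$.

Let $Z$ be the set of times at which $\bar s\le s_T+\omega$ and $\bar s$ is within $\omega$ of $2^{-K}\mathbb Z$. Its measure is at most $8\cdot2^K\omega$. We have shown that $|c_l-\bar c_l|\le3\omega$ at every time outside $Z$.

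*Step 3: the registers.* The block $(X,Y)$ starts at $(v,0)$ and has the quartic potential

$$2^K\sum_{l=1}^4c_lV_l+\frac{c_5}2\big(\|X\|^2+\|Y\|^2\big).$$

Replacing $c_l$ by $\bar c_l$ leaves a forcing term that is $O(\omega)$ outside $Z$ and $O(1)$ on $Z$. Its integral over $[0,t_T]$ is $O(\omega)$.

In the time variable $2^K\bar s$, the ideal system follows $-\nabla V_1,\dots,-\nabla V_4$ cyclically. It spends unit time on each, for $2T$ units in all. Over two consecutive units, Gronwall's inequality amplifies the forcing by at most $e^{3\alpha+1}$. Choose $\omega$ so that the resulting error is at most $\mu^3$.

Then (14) also holds for the actual path. After every two units, one register has norm at most $\mu^2$, and the other holds $G$ of the previous value with error $O(\mu)$. By induction these values form an $\eta$-orbit, so boundedness allows Step 1 to be applied again. Reading $X+Y$ at slightly shifted times adds an error $O(\mu^2)$ when $\eta'$ is small. This proves statement 2.

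For $t\ge t_T$, variation of constants gives

$$(X,Y)(t)=e^{-(t-t_T)}(X,Y)(t_T)+O(\omega), \tag{15}$$

uniformly in $t$.

*Step 4: storing the answer.* The last equation is

$$\dot z=100(z-z^3+c_5X_1),$$

which also has a quartic potential. Put $I(t)=\bar c_5(t)e^{-(t-t_T)}X_1(t_T)$. Subtract from $z$ the integral of $100(c_5X_1-I)$ over $Z\cap[0,t]$. By (15), the resulting function $\tilde z=z+O(\omega)$ satisfies

$$\dot{\tilde z}=100(\tilde z-\tilde z^3+I)+O(\omega).$$

Since $|I|\le2$, we have $|\tilde z|\le2$. Thus no variable leaves the box, which completes statement 1.

If $|v_1^T|\le0.1$, then $|I|\le0.11$. The derivative is then negative near $\tilde z=-0.6$, so this level is never crossed.

If $v_1^T\ge0.9$, then $I\ge0$ always and $I\ge0.8$ on $[t_T,t_T+0.1]$. We have $x-x^3\ge-0.385$ for $x\le1$. So on that interval $\tilde z$ rises at speed at least $40$ until it passes $0.6$. It cannot return, because its derivative near $0.6$ is positive. This proves statement 3. □

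**Theorem 1.** *Let $\psi$ satisfy (A). Fix either method of Algorithm 1 and a number $\varepsilon_0>0$. From a bounded $(G,v,T,\eta)$ one can compute, in polynomial time, a rational square matrix $A$, a rational vector $y$ and an affine map $\Phi$ such that*

$$\|A^{\mathrm T}A-a_*I\|<\varepsilon_0 \tag{16}$$

*and the sequence $\Phi(x^k)$ contains a $T$-step $\eta$-orbit of $G$ from $v$ as a subsequence.*

*Proof.* Choose $t_0$ so that $[a,a+6H]\subset(a_*-\varepsilon_0,a_*+\varepsilon_0)$, and take $\Theta=0$. Apply Lemma 2, with accuracy $\eta'$, to the cascade of Lemma 3. Let $\Phi$ be the sum of the $X$ and $Y$ components of $U$. Let $A$ and $y$ be rational approximations of $Q^{1/2}$ and $Q^{-1/2}b$, with $A^{\mathrm T}A\succeq aI/2$.

The iterates satisfy

$$\|x^k\|\le2\|A^{\mathrm T}y\|/a. \tag{17}$$

For reweighting this is immediate. For gradient descent it follows from $\|I-(A^{\mathrm T}A+W)/L\|\le1-a/(2L)$. So polynomially many digits of $A$ and $y$ make the iterates an $\eta_0$-run for $(Q,b)$. Since $\Delta\le\eta'$, statement 2 of Lemma 3 gives the subsequence. □

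For example, take the logistic map $G(v)=3.9v(1-v)$, with $v=1/2$ and $\eta=10^{-3}$. An instance of size polynomial in $j$ follows this map for $2^j$ steps, although its objective never increases.

**Theorem 2.** *Let $\psi$ satisfy (A). Fix either method of Algorithm 1 and a number $\varepsilon_0>0$. There are constants $t_0<t_1$ such that, for rational $y$ and rational square $A$ satisfying (16), it is PSPACE-hard to distinguish between:*

- *Yes: $x_N^k>t_1$ for all large $k$;*
- *No: $0\le x_N^k\le t_0$ for all $k$.*

*In particular, it is PSPACE-hard to approximate the last coordinate of the limit within $(t_1-t_0)/3$.*

*Proof.* We start from a standard PSPACE-complete problem. Given a Boolean circuit $\mathcal C:\{0,1\}^n\to\{0,1\}^n$, an input and a positive even integer $T_0$ in binary, find the first bit after $T_0$ applications of $\mathcal C$. Hardness follows by taking the transition function of a polynomial-space machine that idles after halting.

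*Step 1: a quadratic map.* Arrange $\mathcal C$ in $D$ layers of gates $xy$, $1-x$, copies and constants. After each layer, insert two layers that apply $x\mapsto1-x^2$ to every wire. Together these two layers preserve bits. Feed the last layer into the first, and let $G$ update all $3D$ layers simultaneously.

Let $v$ hold the input in the last layer and zeros elsewhere. After $T=3DT_0$ steps, the last layer holds the answer. Number the coordinates so that the required bit comes first.

Take $\eta=10^{-4}$. By induction on time, an $\eta$-orbit differs from the Boolean orbit by at most:

- $22\eta$ in an original layer;
- $2\eta$ in a first inserted layer where the correct bit is $1$, and $46\eta$ where it is $0$;
- $10\eta$ in a second inserted layer.

Indeed, a gate turns input errors $e$ into an error of at most $2e+e^2+\eta$. A gate $1-x^2$ whose correct input is $0$ gives at most $e^2+\eta$. Thus $(G,v,T,\eta)$ is bounded, and $v_1^T$ is within $0.01$ of the required bit.

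*Step 2: making the answer visible.* Lemmas 2 and 3 give data $(Q_0,b^0)$ in variables $x'$, a tolerance $\eta_0$, and an affine function $z(x')=\ell^{\mathrm T}x'+\ell_0$. Along every $\eta_0$-run, $|z|\le3$. If the bit is $0$, then $z\le-1/2$ at every step, including the first $k_1$. If the bit is $1$, then $z\ge1/2$ eventually.

Add a coordinate $x_N$, and put

$$Q=\begin{pmatrix}Q_0&-\tau\ell\\-\tau\ell^{\mathrm T}&a\end{pmatrix},\qquad b=\begin{pmatrix}b^0\\\beta+\tau\ell_0\end{pmatrix}. \tag{18}$$

By (17), a small $\tau\in(0,\beta/4)$ preserves the required spectral bounds and changes the equations for $x'$ by at most $\eta_0/2$. Round to rational $A,y$ as before, so that the further error in each step equation is at most $\min(\eta_0/2,\tau/4)$. Then $x'$ follows an $\eta_0$-run, and

$$x_N^{k+1}=\varphi_0(x_N^k)+\frac{\chi^k}{d_0(x_N^k)},\qquad|\chi^k-\tau z|\le\tau/4. \tag{19}$$

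Here $z$ is evaluated at step $k+1$ for reweighting and at step $k$ for gradient descent. Since $|\chi^k|<\beta$, the coordinate $x_N$ stays nonnegative.

Recall that $\varphi_0$ is nondecreasing, fixes $t_0$ and $t_1$, and satisfies $\varphi_0(t)\ge t$ on $[0,t_1]$. If the bit is $0$, then $\chi^k<0$ always, so $x_N^k\le t_0$ by induction.

If the bit is $1$, then eventually $\chi^k\ge\tau/4$. From that point, $x_N$ increases by at least $\tau/(4\sup d_0)$ per step until it exceeds $t_1$. It then stays above $t_1$. □

Apart from (16), this proof works for reweighting with every $t_0$ satisfying (6). It also works for any fixed $\Theta$ and any initial value of $x_N$ in $[0,t_0]$. We use these observations below.

## 4. Consequences for Sparse Recovery

We return to (2) and (3), with $x^0=0$. We say that $x$ *selects* coordinate $i$ if $|x_i|>\sqrt\delta$. Equivalently, the smoothed count $x_i^2/(x_i^2+\delta)$ exceeds $1/2$.

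### 4.1. Consequences for the Accuracy

**Theorem 3.** *Fix rational $\lambda_1,\lambda_2,\delta>0$, and put $a_*=\lambda_1/(2\delta)-2\lambda_2$.*

1. *For rational data with $A^{\mathrm T}A\succeq a_*I$, the limit of (3) can be computed within $2^{-j}$ in time polynomial in $j$ and the input length. If $\lambda_1\le4\lambda_2\delta$, this covers every $A$.*
2. *Suppose that $\lambda_1>4\lambda_2\delta$, and fix $\varepsilon_0>0$. Given a rational square matrix $A$ satisfying (16) and a rational 2-sparse vector $x^\natural$, it is PSPACE-hard to decide whether the limit of (3), with $y=Ax^\natural$, selects exactly the support of $x^\natural$. This holds even if every coordinate of the limit is promised to be at least a fixed positive distance from $\pm\sqrt\delta$.*

*Proof.* 1. For some $c>0$, we have $\psi''(t)+a_*\ge c\min\{1,(|t|-\sqrt\delta)^2\}$. Hence $F$ is strictly convex. The limit, which is a critical point by [4], is therefore its unique minimizer $\hat x$. Integrating twice gives

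$$F(x)-F(\hat x)\ge c'\min\{1,\|x-\hat x\|_\infty^4\}.$$

Also $\lambda_2\|\hat x\|^2\le\|y\|^2/2$. The ellipsoid method [18] minimizes this convex rational function on a ball to error $c'2^{-4j}/N^2$ in polynomial time, which gives the claim.

2. The ridge term leaves a residual even on a very large coordinate. We use this residual to supply the vector $b$ of (18). Put

$$\vartheta=\frac{2\lambda_2}{a+2\lambda_2},\qquad\Theta=\frac{w(0)}{\vartheta\,(a+w(0))}.$$

Construct $(Q,b)$ as in (18) with this $\Theta$. Write $\mathbf e_i$ for the coordinate vectors, and let $q=b-(\beta/a)Q\mathbf e_N$. For a large integer $\xi$, add a coordinate $x_0$ and define

$$\tilde Q=\begin{pmatrix}a&q^{\mathrm T}/(\vartheta\xi)\\q/(\vartheta\xi)&Q\end{pmatrix},\qquad x^\natural=\xi\,\mathbf e_0+\frac\beta a\,\mathbf e_N .$$

Choose a rational square $A$ with $\|A^{\mathrm T}A-\tilde Q\|\le\xi^{-2}$, and set $y=Ax^\natural$. For large $\xi$, condition (16) holds.

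By (17), all iterates are $O(\xi)$. Row $0$ of (3) then gives

$$\xi-x_0^{k+1}=\xi\,\frac{w(x_0^k)}{a+w(x_0^k)}+O(1). \tag{20}$$

So for $k\ge1$, the coordinate $x_0^k$ is at least a fixed positive multiple of $\xi$, and $w(x_0^k)=2\lambda_2+O(\xi^{-4})$.

Write $\bar x$ for the other coordinates. They satisfy

$$\big(Q+W(\bar x^k)\big)\bar x^{k+1}=\frac\beta aQ\mathbf e_N+\frac{\xi-x_0^{k+1}}{\vartheta\xi}\,q+O(1/\xi).$$

By (20), the right side is $b+O(1/\xi)$ for every $k\ge1$. For $k=0$, the coefficient of $q$ is $\Theta+O(1/\xi)$. Since $q=(b^0,0)+O(\tau)$,

$$\bar x^1=\left(\Theta(Q_0+w(0)I)^{-1}b^0,\ \frac\beta{a+w(0)}\right)+O(\tau)+O(1/\xi).$$

Here $0<\beta/(a+w(0))<\beta/(a+w(t_0))=t_0$. Taking $\tau$ small and then $\xi$ large, we can apply the proof of Theorem 2 to $\bar x^1,\bar x^2,\dots$

The function $g$ decreases on $[t_0,\sqrt\delta]$, so $t_0<\sqrt\delta<t_1$. The limit always selects coordinate $0$. The paired coordinates end within $\eta'$ of $t_0$ and are not selected. Coordinate $N$ is selected exactly when the circuit's answer is $1$. These bounds also give the promised distance from $\pm\sqrt\delta$. □

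Thus an exact recovery criterion for (3) cannot be checked in polynomial time unless P = PSPACE. Unless NP = PSPACE, neither success nor failure has short certificates in general. The hard matrices can be made underdetermined by taking a direct sum with any wide matrix on which the signal is zero, since the added coordinates remain zero.

The two outcomes can be far apart. The experiments in [4] use $\lambda_1=10^{-3}$, $\lambda_2=10^{-5}$ and $\delta=10^{-6}$. Choose $t_0\approx5.8\times10^{-4}$ so that $a\approx1$. Then $H\approx840$ and $a_*\approx500$, so (6) holds, and $x_N^\natural\approx t_1\approx0.65$. It is therefore PSPACE-hard to tell whether this entry is estimated as about $0.65$ or as less than $6\times10^{-4}$. With this choice the condition number of $A$ is below $75$, though it is no longer near one.

### 4.2. Consequences for the Efficiency

The algorithm of [4] stops when $\|x^{k+1}-x^k\|<\delta$. For a fixed $\delta$, this rule can stop our instances before the simulation has finished. If $\delta$ is part of the input, the stopped algorithm is equally hard to predict.

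**Corollary 1.** *Fix rational $\lambda_2>0$ and a rational ratio $\lambda_1/\delta>4\lambda_2$, and let $\delta$ be given in binary. It is PSPACE-hard to decide whether (3), started at zero and stopped by this rule, selects the support of a given 2-sparse vector from noiseless measurements. There are also instances of size polynomial in $j$ on which it takes at least $2^j$ steps.*

*Proof.* Start with a Yes instance of Theorem 3. We claim that every step has length at least $2^{-\mathrm{poly}}$ until the simulated time has passed $0.9$ and $x_N>t_1$. There are three ranges of steps.

- During simulated time $[0,0.9]$, the affine function $s$ increases by at least $\Delta/4$ per step.
- After simulated time $0.8$, equation (19) increases $x_N$ by at least $\tau/(4\sup d_0)$ whenever $x_N\le t_1$.
- Only polynomially many steps precede simulated time $0$, and the map (3) is Lipschitz with constant at most $2^{\mathrm{poly}}$. So the bound at time $0$ implies a bound $2^{-\mathrm{poly}}$ for each earlier step.

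Now replace $(x^\natural,y,\delta,\lambda_1)$ by $(cx^\natural,cy,c^2\delta,c^2\lambda_1)$. This multiplies the iterates and the selection threshold by $c$, and the stopping tolerance by $c^2$. For a suitable $c=2^{-\mathrm{poly}}$, a Yes instance stops only after selecting the correct support, and this takes at least $T$ steps. A No instance never selects coordinate $N$. □

## 5. Conclusion

Convergence of the reweighted iteration for the smoothed ℓ₀ elastic net does not make its limit predictable. For fixed positive rational parameters, prediction takes polynomial time when $\lambda_1\le4\lambda_2\delta$ and is PSPACE-hard otherwise. The hardness holds for noiseless 2-sparse signals and nearly orthogonal matrices. The simulation behind it works for every penalty satisfying (A), and for gradient descent as well as reweighting.

Our instances need polynomially many bits of precision. The results do not address random matrices, random starting points, or smoothing parameters that decrease during a run. We also do not know whether the exact limit can always be approximated in polynomial space.

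## References

[1] Donoho, D.L. (2006) Compressed Sensing. *IEEE Transactions on Information Theory*, **52**, 1289-1306.

[2] Natarajan, B.K. (1995) Sparse Approximate Solutions to Linear Systems. *SIAM Journal on Computing*, **24**, 227-234.

[3] Zou, H. and Hastie, T. (2005) Regularization and Variable Selection via the Elastic Net. *Journal of the Royal Statistical Society Series B*, **67**, 301-320.

[4] Li, S.S. and Ye, W.Z. (2017) A Generalized Elastic Net Regularization with Smoothed ℓ₀ Penalty. *Advances in Pure Mathematics*, **7**, 66-74.

[5] Lai, M.J. and Wang, J. (2011) An Unconstrained ℓ_q Minimization with 0 < q ≤ 1 for Sparse Solution of Underdetermined Linear Systems. *SIAM Journal on Optimization*, **21**, 82-101.

[6] Chouzenoux, E., Jezierska, A., Pesquet, J.-C. and Talbot, H. (2013) A Majorize-Minimize Subspace Approach for ℓ₂-ℓ₀ Image Regularization. *SIAM Journal on Imaging Sciences*, **6**, 563-591.

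[7] Attouch, H., Bolte, J. and Svaiter, B.F. (2013) Convergence of Descent Methods for Semi-Algebraic and Tame Problems. *Mathematical Programming*, **137**, 91-129.

[8] Daubechies, I., DeVore, R., Fornasier, M. and Güntürk, C.S. (2010) Iteratively Reweighted Least Squares Minimization for Sparse Recovery. *Communications on Pure and Applied Mathematics*, **63**, 1-38.

[9] Kümmerle, C., Mayrink Verdun, C. and Stöger, D. (2021) Iteratively Reweighted Least Squares for Basis Pursuit with Global Linear Convergence Rate. arXiv:2012.12250.

[10] Chen, Y., Ge, D., Wang, M., Wang, Z., Ye, Y. and Yin, H. (2017) Strong NP-Hardness for Sparse Optimization with Concave Penalty Functions. *Proceedings of the 34th International Conference on Machine Learning*. arXiv:1501.00622.

[11] Fearnley, J. and Savani, R. (2015) The Complexity of the Simplex Method. *Proceedings of the 47th ACM Symposium on Theory of Computing*.

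[12] Roughgarden, T. and Wang, J.R. (2016) The Complexity of the k-Means Method. *Proceedings of the 24th European Symposium on Algorithms*.

[13] Chatziafratis, V., Roughgarden, T. and Wang, J.R. (2019) On the Computational Power of Online Gradient Descent. *Proceedings of the 32nd Conference on Learning Theory*.

[14] Šíma, J. and Orponen, P. (2003) Continuous-Time Symmetric Hopfield Nets Are Computationally Universal. *Neural Computation*, **15**, 693-733.

[15] Branicky, M.S. (1995) Universal Computation and Other Capabilities of Hybrid and Continuous Dynamical Systems. *Theoretical Computer Science*, **138**, 67-100.

[16] Graça, D.S., Campagnolo, M.L. and Buescu, J. (2008) Computability with Polynomial Differential Equations. *Advances in Applied Mathematics*, **40**, 330-349.

[17] Poláčik, P. (1991) Complicated Dynamics in Scalar Semilinear Parabolic Equations in Higher Space Dimension. *Journal of Differential Equations*, **89**, 244-271.

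[18] Grötschel, M., Lovász, L. and Schrijver, A. (1988) *Geometric Algorithms and Combinatorial Optimization*. Springer, Berlin.
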